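# When Does Restricted-Focus Graph Matching Beat Seeded Graph Matching?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeded graph matching aligns two graphs by minimizing all adjacency disagreements. Restricted-focus graph matching (RGM) counts only the disagreements between seeds and nonseeds. The first is the maximum likelihood estimator, while the second discards data to obtain a linear assignment problem. We ask which of the two, solved exactly, matches more vertices correctly. For correlated Erdős–Rényi graphs with fixed edge probability, correlation $\varrho$, $s$ seeds and $m\asymp s$ nonseeds, the answer changes at $\varrho^2(s+m/2)=2\log m$. Above this threshold, seeded graph matching recovers almost all vertices. Below it, RGM is better by a power of $m$. We find the exponent of the number of correct matches for RGM. For seeded graph matching we prove a strictly smaller upper bound on the exponent, and show that it is attained for all but a vanishing fraction of the values of $s$.

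## 1 Background and Overview

Lyzinski, Fishkind and Priebe (2014) introduced RGM as a tractable piece of the seeded graph matching problem. In their simulations, RGM sometimes outperformed the Frank–Wolfe approximation to the full problem when the correlation was weak. This could be a defect of the approximation, since the exact solution maximizes the likelihood. We ask whether it is a defect of the objective: *can RGM beat seeded graph matching when both are solved exactly, and by how much?*

Later work has located many recovery thresholds. Without seeds, see Cullina and Kiyavash (2016) and Wu, Xu and Yu (2022). For exact recovery with seeds or attributes, see Zhang et al. (2021) and Fraiman and Nisenzon (2026). Two papers are closest to our question.

Ahmad Yarandi and Ganassali (2026) study Gaussian weighted graphs with Gaussian vertex features; see also Huang, Tian and Yang (2026). They find the threshold below which no estimator recovers a positive fraction of the vertices, and above which some estimator recovers almost all of them. With seeds in the role of features it is the threshold displayed in the abstract, so we claim no novelty for its location. Below it, their theorem gives the same bound $o(m)$ for every estimator.

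Dai, Cullina and Kiyavash (2023) study Gaussian analogues of RGM. They obtain exponents for the number of errors above the recovery threshold, and find that maximum likelihood is asymptotically optimal in the regimes covered by their converse.

We compare the two estimators inside the phase where both have $o(m)$ correct matches. Theorem 1 shows that RGM wins by a polynomial factor throughout this phase, and Theorem 2 gives the exponents. Both theorems are stated in Section 2 and proved in Appendix A. Section 3 explains the mechanism informally.

The main difficulty is to describe a polynomially small part of the optimizer of a random quadratic assignment problem. First-order asymptotics of the optimal value, such as those of Du, Gong and Huang (2023) for independent graphs, do not detect such a part. We compare the optimal value with that of a Gaussian problem, to relative precision $m^{-1/2+o(1)}$, and analyze the Gaussian optimizer by log-concavity.

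## 2 Seeded Graph Matching, Random Graph Setting, Main Results

### 2.1 The Two Matching Problems

Let $G_1,G_2$ be simple graphs on $U\cup W$, where $U$ consists of $s$ seeds, $W=\{1,\dots,m\}$ consists of the nonseeds, and $n=s+m$. All permutations below fix $U$ pointwise.

For a permutation $\psi$, let $\Delta(\psi)$ count the vertex pairs $e$ for which exactly one of $e\in E(G_1)$ and $\psi e\in E(G_2)$ holds. Let $\Delta_R(\psi)$ count only those that join a seed to a nonseed. The sets of minimizers are $\Psi$ and $\Psi_R$.

We write $\hat\psi\in\Psi$ and $\hat\psi_R\in\Psi_R$ for the two estimators. Ties may be broken by any rule that uses only independent randomness and the adjacencies entering the respective objective.

### 2.2 Weakly Correlated Erdős–Rényi Graphs

The latent alignment $\Phi$ is a uniformly random permutation. Given $\Phi$, the indicators of $e\in E(G_1)$ and $\Phi e\in E(G_2)$ are Bernoulli$(p)$ with correlation $\varrho>0$, independently over $e$. The number of correct matches of $\psi$ is
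$$K(\psi):=|\{i\in W:\psi(i)=\Phi(i)\}|.$$

Throughout, $p\in(0,1)$ is fixed, $m\to\infty$, and
$$\sqrt{\frac{s}{s+m/2}}\to\beta\in(0,1),\qquad \varrho\sqrt{\frac{s}{2\log m}}\to\gamma\in(0,\infty).$$
Thus $\varrho^2(s+m/2)/(2\log m)\to\gamma^2/\beta^2$. "With high probability" means with probability tending to $1$.

### 2.3 Main Results

**Theorem 1.**

*i) If $\gamma<\beta$, then there is a constant $c>0$ such that $K(\hat\psi_R)\ge m^c\,(K(\hat\psi)+1)$ with high probability.*

*ii) If $\gamma>\beta$, then with high probability every $\psi\in\Psi$ has $K(\psi)=m-o(m)$. If $\gamma>1$, the same holds for $\Psi_R$.*

For $0<\gamma<\beta\le1$, define
$$\lambda(\beta,\gamma):=2\beta\gamma-\Big(\gamma-\frac{1-\beta^2}{2\beta}\Big)_+^2 .$$
Note that $\lambda(1,\gamma)=2\gamma-\gamma^2$.

**Theorem 2.** *Each of the following holds both in expectation and with high probability.*

*i) If $\gamma<1$, then $K(\hat\psi_R)=m^{2\gamma-\gamma^2+o(1)}$. If $\gamma<\beta$, no estimator based on $G_1,G_2$ has a larger exponent.*

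*ii) If $\gamma<\beta$, then $K(\hat\psi)\le m^{\lambda(\beta,\gamma)+o(1)}$.*

*iii) There are sets $S_n\subseteq\{1,\dots,n\}$ of size $o(n)$, not depending on $p$ or $\varrho$, such that if $\gamma<\beta$ and $s\notin S_n$, then $K(\hat\psi)=m^{\lambda(\beta,\gamma)+o(1)}$.*

For example, suppose that about one vertex in seven is a seed, so that $\beta=1/2$. Just below the threshold, RGM matches about $m^{3/4}$ vertices correctly and seeded graph matching at most about $m^{1/2}$. Just above it, RGM still matches about $m^{3/4}$, while seeded graph matching jumps to $m-o(m)$.

## 3 How the Nonseed Adjacency Becomes a Nuisance

This section is informal, and the proofs do not depend on it.

Score a match $i\mapsto j$ by the agreement between the seed neighborhoods of $i$ and $j$. Scale the score so that a typical false match is at level $0$ and the best false match of a typical vertex is at level $1$. Below the threshold, a match at level $y$ is correct with probability about $m^{2\gamma y-\gamma^2-1}$, as long as this is small.

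RGM uses all of its freedom to raise these scores, and its matches lie at level $1$. This gives the exponent $2\gamma-\gamma^2$.

Seeded graph matching uses part of its freedom to fit noise among the nonseeds, and its typical match falls to level $\beta$. It retains about $m^{1-(y-\beta)^2}$ matches at each higher level $y$. This continues up to $y_*=(1+\beta^2)/(2\beta)$, where that number equals the total supply $m^{2-y^2}$. Multiplying by the probability of being correct and maximizing over $y\le y_*$ gives $\lambda(\beta,\gamma)$.

The simulations of Lyzinski et al. have $n=300$ and $0\le s\le275$. Over this range the threshold correlation falls from about $0.28$ to about $0.15$, and the one correlation they single out as favoring RGM is $0.1$. The agreement is only suggestive, since those simulations use an approximate solver at moderate $n$.

## 4 Discussion

Below the recovery threshold, solving the seeded graph matching problem exactly does not remove its disadvantage. The objective itself loses a power of $m$, and deleting its quadratic term restores the best possible exponent.

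The exceptional set in Theorem 2.iii comes from an averaging argument. We expect that it can be removed, but have not proved this. It does not affect Theorem 1 or the other parts of Theorem 2. We have not treated the window around $\gamma=\beta$ or the case $p\to0$.

## Appendix A. Proofs of Theorems 1 and 2

Section A.2 derives Theorem 2 from two propositions. The first is proved in Sections A.3 and A.4, and the second in Section A.5. Theorem 1 is proved in Section A.6.

### A.1 Supporting Results and Notation

We use the standard inequalities of Hoeffding, Bernstein and McDiarmid (Boucheron et al., 2013), and the following results.

**Theorem 3** (Sudakov–Fernique; see Vershynin, 2018). *If two finite centered Gaussian families satisfy $\mathbb E(X_a-X_b)^2\ge\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max X_a\ge\mathbb E\max Y_a$.*

**Theorem 4** (Prékopa, 1973; Ledoux, 2001). *Integrating a log-concave function over some of its variables gives a log-concave function. If a real random variable $v$ has density $e^{-V}$ with $V(x)-x^2/(2c)$ convex for some $c>0$, then $\mathbb P(|v-\mathbb Ev|\ge x)\le2e^{-x^2/(2c)}$.*

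**Theorem 5** (hypercontractivity; O'Donnell, 2014, Chapter 10). *For $\ell\ge2$ there is $C=C(p,\ell)$ such that independent standardized Bernoulli$(p)$ variables $Z_i$ satisfy $\|\sum_Sc_S\prod_{i\in S}Z_i\|_\ell^2\le\sum_SC^{|S|}c_S^2$.*

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-C})$ for every $C$. We write $X\lesssim Y$ if $X\le m^{o(1)}Y$ with a deterministic $o(1)$.

We treat the two problems together, with $w=0$ for RGM and $w=1$ for seeded graph matching. Let $\mathcal E$ consist of the seed–nonseed pairs and, if $w=1$, the nonseed–nonseed pairs. **When $w=0$ we set $\beta:=1$**, so that $s/(s+wm/2)\to\beta^2$ in both cases.

Let $A_e,B_e$ be the edge indicators of $G_1,G_2$, standardized to mean $0$ and variance $1$. The data $\mathcal D$ are $(A_e,B_e)_{e\in\mathcal E}$, together with any independent randomness. The law of $(A_e,B_{\Phi e})$ has density $1+\varrho A_eB_{\Phi e}$ with respect to the product of its marginals. Since permutations map $\mathcal E$ onto itself, the matching problem is to maximize
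$$H(\pi):=\sum_{e\in\mathcal E}A_eB_{\pi e}.$$

A *match* is an element $(i,j)$ of $W\times W$. It is *true* if $\Phi(i)=j$. Put
$$\tau:=\sqrt{2s\log m},\qquad x_{ij}:=\sum_{u\in U}A_{iu}B_{ju},\qquad L_{ij}:=\prod_{u\in U}(1+\varrho A_{iu}B_{ju}).$$
The *level* of $(i,j)$ is $x_{ij}/\tau$. Taylor expansion and Hoeffding's inequality show that w.o.p. $\log L_{ij}=\varrho x_{ij}-\varrho^2s/2+o(1)$ for all matches. Hence, at bounded level $y$,
$$L_{ij}=m^{2\gamma y-\gamma^2+o(1)}.\tag{1}$$
By Bernstein's inequality, for $y\ge0$ the probability of having level at least $y$ is
$$\lesssim m^{-y^2}\ \text{ for a false match},\qquad \lesssim m^{-(y-\gamma)_+^2}\ \text{ for a true match}.\tag{2}$$

Until Section A.6 we assume $\gamma<\beta$. Put
$$y_*:=\frac{1+\beta^2}{2\beta},\qquad \mu_y:=m^{1-(y-\beta)_+^2}.$$
Then $2\gamma y_*-\gamma^2<2\beta y_*-\beta^2=1$, so we may fix $y_1>y_*$ and $\eta>0$ with
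$$\gamma^2\le2\gamma y_1-\gamma^2\le1-2\eta.\tag{3}$$
Let $T_y$ count all matches of level at least $y$. By (2) and (3),
$$\mathbb ET_y\lesssim m^{2-y^2}\qquad(0\le y\le y_1).\tag{4}$$
Completing the square gives
$$\lambda:=\lambda(\beta,\gamma)=\max_{0\le y\le y_*}\big[2\gamma y-\gamma^2-(y-\beta)_+^2\big]>0.\tag{5}$$
The maximum is attained at $y_0:=\min(\beta+\gamma,y_*)$. At $y=y_*$ the bracket equals $1-(y_*-\gamma)^2$.

### A.2 Overall Argument of the Proof for Theorem 2

Let $N_y(\psi)$ count the matches $(i,\psi(i))$ of level at least $y$.

**Proposition 6.** *There are sets $S_n$ of size $o(n)$, not depending on $p$ or $\varrho$, with the following property. For fixed $\epsilon>0$ and $y\in[0,y_*]$, w.o.p. every maximizer $\psi$ of $H$ satisfies*
$$N_y(\psi)\le m^\epsilon\big(\mu_y+\sqrt m+K(\psi)\big).$$
*If $y<\beta$, or if $w=1$, $y<y_*$ and $s\notin S_n$, then w.o.p. every maximizer also satisfies*
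$$N_y(\psi)\ge m^{-\epsilon}\mu_y-m^\epsilon\big(\sqrt m+K(\psi)\big).$$

Call $(i,j)$ *light* if $L_{ij}\le m^{1-\eta}$, and *heavy* otherwise. Call it *clear* if all matches $(i,\cdot)$ and $(\cdot,j)$ are light. Put $P_{ij}:=\mathbb P(\Phi(i)=j\mid\mathcal D)$.

**Proposition 7.** *W.o.p., $P_{ij}\le2L_{ij}/m+m^{-9}$ for all matches. Moreover, uniformly over clear $(i,j)$ and over $i'\ne i$, $j'\ne j$,*
$$P_{ij}=(1+o(1))L_{ij}/m+O(m^{-9}),$$
$$\mathbb P(\Phi(i)=j,\ \Phi(i')=j'\mid\mathcal D)\le(1+o(1))P_{ij}P_{i'j'}+O(m^{-9}).$$

Let $\psi$ be the estimator under consideration, and put $\bar K:=\mathbb E[K(\psi)\mid\mathcal D]=\sum_iP_{i\psi(i)}$. Since $N_y(\psi)$ is a function of $\mathcal D$, taking conditional expectations shows that Proposition 6 holds for $\psi$ with $\bar K$ in place of $K(\psi)$.

*Upper bound.* Matches of negative level contribute $O(1)$ to $\bar K$ w.o.p. Matches of level above $y_*$ contribute at most
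$$K_*:=\sum_{i,j}P_{ij}\mathbf 1\{x_{ij}>y_*\tau\}.$$
By (2) and (5), $\mathbb EK_*\lesssim m^{1-(y_*-\gamma)^2}\le m^\lambda$.

Sort the remaining matches by a finite grid $\mathcal Y\subset[0,y_*]$ that contains both endpoints and has mesh at most $\epsilon$. The two propositions, (1) and $N_y\le T_y$ give, w.o.p.,
$$\bar K\le O(1)+K_*+m^{4\epsilon}\sum_{y\in\mathcal Y}\big(\mu_y+\min(\sqrt m,T_y)+\bar K\big)\,m^{2\gamma y-\gamma^2-1}.$$
For small $\epsilon$, the coefficient of $\bar K$ on the right is $o(1)$ by (3). Each term $\mu_ym^{2\gamma y-\gamma^2-1}$ is at most $m^\lambda$ by (5).

The middle term matters only if $\mu_y<\sqrt m$. In that case $y_*-\beta>1/\sqrt2$, which forces $\gamma<\beta<1/\sqrt2$ and hence $\lambda=2\beta\gamma$. By (4), the exponent of the expectation of that term is at most
$$\min(\tfrac12,2-y^2)+2\gamma y-\gamma^2-1\le\sqrt6\,\gamma-\gamma^2-\tfrac12\le2\gamma^2\le\lambda.$$
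Here the left side is largest at $y=\sqrt{3/2}$, and the second inequality is $(\sqrt3\gamma-1/\sqrt2)^2\ge0$.

Since $\epsilon$ is arbitrary, $\mathbb EK(\psi)\lesssim m^\lambda$. Markov's inequality gives the bound with high probability.

For an arbitrary estimator, take $w=1$ and split at level $1$. The matches below this level contribute $\lesssim m^{2\gamma-\gamma^2}$ by Proposition 7. The expected number of true matches above it obeys the same bound by (2).

*Lower bound.* If $w=1$, assume $s\notin S_n$. Put $\nu:=1-(y_0-\beta)^2$. We have
$$\nu\ge\tfrac23,\qquad \lambda\le\nu-2\eta,\qquad 2-y_1^2<\nu.$$
The first holds because $y_0-\beta\le\min\big(\beta,\frac{1-\beta^2}{2\beta}\big)\le1/\sqrt3$. The second follows from (3) and (5). The third holds because $2-y_*^2=1-(y_*-\beta)^2\le\nu$.

By the upper bound, $\bar K\le m^{\nu-\eta}$ with high probability. For small $\epsilon$ and $y=y_0-\epsilon$, Proposition 6 therefore gives $N_y(\psi)\ge m^{\nu-2\epsilon}$ with high probability.

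By (1) and (3), heavy matches have level above $y_1$. Each one prevents at most two matches of $\psi$ from being clear. By (4), with high probability $\psi$ thus contains at least $m^{\nu-3\epsilon}$ clear matches of level at least $y$.

By Proposition 7, the number of these that are true has conditional mean at least $m^{\lambda-6\epsilon}$. Its conditional variance is of smaller order than the square of its mean. Chebyshev's inequality gives $K(\psi)\ge m^{\lambda-7\epsilon}$ with high probability.

Taking $w=0$ proves part i of Theorem 2, and taking $w=1$ proves parts ii and iii. ∎

### A.3 Comparison with a Gaussian Problem

In this section and the next, relabel $G_2$ so that $\Phi$ is the identity. Put $\xi_f:=B_f-\varrho A_f$, $\kappa_2:=1$ and $\kappa_3:=\mathbb EA_e^3$. Given $A$, the $\xi_f$ are independent, bounded and centered, with $k$th moment $\kappa_k+O(\varrho)$ for $k=2,3$.

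Let $k_n:=\lfloor n/\sqrt{\log n}\rfloor$, and let $s_0$ be the largest multiple of $k_n$ not exceeding $s$. Split $U=U_0\cup U_1$ with $|U_0|=s_0$, and put $\tau_0:=\sqrt{2s_0\log n}=(1+o(1))\tau$.

For each pair of rationals $a<b$, fix a smooth nondecreasing function $\chi$ that equals $0$ below $a$ and $1$ above $b$. For $\sigma\in\{-1,0,1\}$, let
$$h(x):=\sigma\,\frac{\tau_0}{\log n}\,\chi(x/\tau_0).$$
Then $h^{(k)}=o(\tau^{1-k})$ uniformly, for $0\le k\le4$. For an array $z=(z_{e,f})_{e,f\in\mathcal E}$, define
$$X_{ij}:=\sum_{u\in U_0}z_{iu,ju},\qquad H_z(\pi):=\sum_{e\in\mathcal E}z_{e,\pi e}+\sum_{i\in W}h(X_{i\pi(i)}),\qquad M_\sigma(z):=\max_\pi H_z(\pi).$$
The term $h$ rewards or penalizes high-level matches, so differences between the $M_\sigma$ will count them. Let $g$ be an array of independent standard Gaussians.

**Lemma 8.** *W.o.p., $|M_\sigma(A\xi^T)-\mathbb EM_\sigma(g)|\lesssim m$.*

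The proof uses the interpolation method for spin glass universality (see Carmona and Hu, 2006). The stated precision comes from Step 3.

**Proof.** *Step 1: Regularity of $A$.* By Hoeffding's inequality, w.o.p.
$$\Big|\sum_{u\in U'}A_{i_1u}\cdots A_{i_ku}-|U'|\,\kappa_k\mathbf 1\{i_1=\dots=i_k\}\Big|\le\sqrt m\log m\tag{6}$$
for $U'\in\{U_0,U_1\}$, $k\in\{2,3\}$ and all indices.

For three numbers $a_1,a_2,a_3$ with average $\bar a$, let $C_2:=\frac12(a_1-a_2)^2$ and $C_3:=\frac32\sum_l(a_l-\bar a)^3$. On three independent samples from a distribution, the mean of $C_k$ is its $k$th cumulant.

Given permutations $\pi_1,\pi_2,\pi_3$ and a pair $f\subset W$, let $C_k(f)$ be the value of $C_k$ at $a_l=A_{\pi_l^{-1}f}$. Let $I_2(f)$ indicate that the first two preimages of $f$ differ. Let $I_3(f)$ indicate that all three are distinct. The mean of $C_k(f)$ over $A$ is $\kappa_kI_k(f)$.

Let $d$ count the $j\in W$ whose three preimages are not all equal. W.o.p., for all triples and $k=2,3$,
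$$\Big|\sum_{f\subset W}\big(C_k(f)-\kappa_kI_k(f)\big)\Big|\le d\sqrt m\log m.\tag{7}$$
Indeed, the sum depends on the triple only through $\pi_2^{-1}\pi_1$ and $\pi_3^{-1}\pi_1$, for which there are at most $m^{2d}$ choices. It involves at most $dm$ of the $A_e$, each in at most three terms. McDiarmid's inequality bounds each failure probability by $2e^{-cd\log^2m}$.

Fix $A$ satisfying (6) and (7). All expectations in the rest of this proof are conditional on $A$.

*Step 2: Smoothing.* Let $\theta:=m^{-1/4}$ and
$$F(z):=\theta^{-1}\log\sum_\pi e^{\theta H_z(\pi)}.$$
Write $\langle\cdot\rangle$ for the average over independent samples from the law proportional to $e^{\theta H_z(\pi)}$. Let $q_j$ and $q_f$ be the probabilities that two samples give different preimages of the vertex $j$ and of the pair $f$, respectively. For $k=2,3,4$,
$$\sum_{e_1,\dots,e_k}|\partial_{e_1,f}\cdots\partial_{e_k,f}F|=O(\tau^{1-k}+\theta^{k-1}q_f).\tag{8}$$

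To see this, view $F$ as a function of $(z_{e,f})_e$. It has the form $\theta^{-1}\log\sum_e\exp(\theta\phi_e(z_{e,f}))$, where $\phi_e^{(l)}=O(\tau^{1-l})$ for $l\ge1$. Its $l$th derivative in the variables $\phi_e$ is $\theta^{l-1}$ times the $l$th cumulant tensor of the indicator vector of $\pi^{-1}f$. That vector takes its most likely value with probability at least $1-q_f$. So the tensor has $\ell^1$ norm $O(q_f)$ for $l\ge2$, and the chain rule with $1/\tau\le\theta$ gives (8).

We evaluate $F$ at $z_t:=\sqrt t\,A\xi^T+\sqrt{1-t}\,g$. Changing one $\xi_f$ by $O(1)$ changes all sampling probabilities, and hence $q_f$, by a bounded factor.

*Step 3: Samples rarely disagree.* Put $\zeta:=m^{-1/4}(1-t)^{-1/2}$. We claim that, uniformly in $t<1$,
$$\mathbb Eq_j\lesssim\zeta,\qquad \mathbb E\langle I_3(f)\rangle\lesssim\zeta^2.\tag{9}$$

If $Z$ is standard Gaussian, $G$ is nondecreasing with values in $[0,1]$, and $J$ is an interval, then
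$$\mathbb E[G(Z)\mathbf 1\{Z\in J\}]\le C|J|\log m\cdot\mathbb EG(Z)+O(m^{-10}).\tag{10}$$
This is trivial if $|J|\log m\ge1$. Otherwise discard the event $|Z|>\log m$ and compare $J$ with $\lfloor1/(|J|\log m)\rfloor$ consecutive translates to its right. On these, $G$ is no smaller and the density changes by a bounded factor.

Let $r_i:=\langle\mathbf 1\{\pi(i)=j\}\rangle$. As a function of $X_{ij}$, the odds $r_i/(1-r_i)$ are proportional to $e^{\theta(X_{ij}+h(X_{ij}))}$. So $r_i(1-r_i)\le m^{-10}$ unless $X_{ij}$ lies in an interval of length $O(\theta^{-1}\log m)$ determined by the other variables. The Gaussian parts of the $X_{ij}$ are independent with variance $s_0(1-t)$. Thus (10) with $G=r_i$ gives
$$\mathbb E\,r_i(1-r_i)\lesssim\zeta\,\mathbb Er_i+m^{-10}.$$
Summing over $i$ proves the first claim.

If $f=\{j,j'\}$ has three distinct preimages, then one of two cases occurs.

(a) One endpoint, say $j$, has three distinct preimages. This has probability $\sum_{i\ne i'}r_ir_{i'}(1-r_i-r_{i'})$. A summand exceeds $m^{-10}$ only if both $r_i/(1-r_i-r_{i'})$ and $r_{i'}/(1-r_i-r_{i'})$ lie in $[m^{-10},m^{10}]$. This confines $X_{ij}$ and $X_{i'j}$ to intervals as above that depend on neither variable. Bound the summand by the probability $G$ that $i,i'$ are the first two draws, in either order, when sampling from $r$ without replacement. This $G$ is nondecreasing in both variables, and its sum over $i\ne i'$ is $2$.

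(b) One sample agrees with a second only at $j$, and with the third only at $j'$. Write $\alpha:=\mathbf 1\{\pi(i)=j\}$ and $\alpha':=\mathbf 1\{\pi(i')=j'\}$. The probability is at most
$$6\sum_{i,i'}\langle\alpha\alpha'\rangle\langle\alpha(1-\alpha')\rangle\langle(1-\alpha)\alpha'\rangle.$$
A summand exceeds $m^{-10}$ only if the ratios of its first factor to the other two lie in $[m^{-10},m^{10}]$. This again confines $X_{ij}$ and $X_{i'j'}$ to intervals that depend on neither. Take $G=\langle\alpha\alpha'\rangle$, which is nondecreasing in both variables and sums to $1$.

Applying (10) twice in each case proves the second claim.

*Step 4: Interpolation.* A bounded centered variable $\xi$ satisfies
$$\mathbb E\,\xi G(\xi)=\mathbb E\xi^2\,\mathbb EG'(\xi)+\tfrac12\mathbb E\xi^3\,\mathbb EG''(\xi)+O(\sup|G'''|),$$
where the supremum is over the convex hull of its range. Put $D_f:=\sum_eA_e\partial_{e,f}$. Since $q_f$ is at most the sum of $q_j$ over the nonseed endpoints of $f$, the right side of (8) has mean $\lesssim\theta^{k-1}\zeta$. The expansion above and Gaussian integration by parts therefore give
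$$2\frac{d}{dt}\mathbb EF(z_t)=\mathbb E\Big[\sum_fD_f^2F-\sum_{e,f}\partial_{e,f}^2F\Big]+\frac{\sqrt t\,\kappa_3}{2}\,\mathbb E\sum_fD_f^3F+R,\tag{11}$$
with $|R|\lesssim m^2(\varrho\theta+\theta^3)\zeta\lesssim m/(1-t)$.

Consider first the pairs $f\subset W$. For these, $D_f^kF=\theta^{k-1}\langle C_k(f)\rangle$ and $\sum_e\partial_{e,f}^2F=\theta\langle I_2(f)\rangle$. Also $\langle d\rangle\le2\sum_jq_j$. By (7) and (9), their contribution to (11) is, in absolute value,
$$\lesssim\theta m^{3/2}\zeta+\theta^2m^2\zeta^2\lesssim m/(1-t).$$

Next consider $f=\{j,u\}$ with $u\in U'$, where $U'$ is $U_0$ or $U_1$ and is nonempty. The derivative $\partial_{ij}:=\partial_{iu,ju}$ acts on $F$ in the same way for all $u\in U'$. By (6) and (8), we may replace $\sum_{u\in U'}D_{ju}^kF$ by $|U'|\kappa_k\sum_i\partial_{ij}^kF$. The expected error, summed over $j$, is $\lesssim m^{3/2}\theta\zeta\le m/(1-t)$.

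After this replacement, the second-order terms in (11) cancel. For the third-order terms, let $Z_{ij}:=|U'|^{-1/2}\sum_{u\in U'}g_{iu,ju}$. Two integrations by parts give
$$|U'|\sum_i\mathbb E\,\partial_{ij}^3F=\frac1{1-t}\,\mathbb E\sum_i(Z_{ij}^2-1)\,\partial_{ij}F=O\Big(\frac{\log m}{1-t}\Big),$$
because $\sum_i|\partial_{ij}F|\le2$.

So (11) is $\lesssim m/(1-t)$ in absolute value. It is also $O(m^2)$, by (8). Integrating the smaller of these bounds gives $|\mathbb EF(z_1)-\mathbb EF(z_0)|\lesssim m$.

*Step 5: Removing the smoothing.* At $t=0$ we have $\mathbb Eq_j\lesssim m^{-1/4}$ by (9). For $t=1$, take $U'=U_0$ and note that
$$\mathbb E\sum_{u\in U_0}\xi_{ju}D_{ju}F=\mathbb E\sum_iX_{ij}\partial_{ij}F\le2\,\mathbb E\max_i|X_{ij}|=O(\tau).$$
By the expansion in Step 4, together with (6) and (8), the left side equals
$$s_0\sum_i\mathbb E\,\partial_{ij}^2F+o(s)\,(\tau^{-1}+\theta\,\mathbb Eq_j).$$
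Moreover $\partial_{ij}^2F=\theta(1+h')^2r_i(1-r_i)+h''r_i$, so $\sum_i\partial_{ij}^2F\ge\theta q_j/2-1/\tau$. Hence $\mathbb Eq_j=O(\tau/(\theta s))\lesssim m^{-1/4}$ at $t=1$ as well.

The difference $F-M_\sigma$ is nonnegative and at most $\theta^{-1}$ times the entropy of the sampling law. That entropy is at most the sum over $j$ of the entropies of $\pi^{-1}(j)$, each of which is $O(q_j\log m+1/m)$. So $\mathbb E(F-M_\sigma)\lesssim m$ at both endpoints.

Finally, changing one $\xi_f$ changes $M_\sigma(A\xi^T)$ by $O(1)$. By McDiarmid's inequality, it is w.o.p. within $m\log m$ of its mean. ∎

### A.4 The Gaussian Problem, and Proof of Proposition 6

**Lemma 9.** *There are sets $S_n$ of size $o(n)$ such that the following holds for all rationals $a<b$. First, $\mathbb EM_1(g)-\mathbb EM_0(g)\lesssim\tau\mu_a$. Second, if $b<\beta$, or if $w=1$, $b<y_*$ and $s\notin S_n$, then $\mathbb EM_0(g)-\mathbb EM_{-1}(g)\gtrsim\tau\mu_b$.*

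**Proof.** *Step 1: The optimal value.* We have
$$\mathbb EM_\sigma(g)=\Big(1+O\Big(\frac{\log\log m}{\log m}\Big)\Big)\,m\sqrt{2(s+wm/2)\log m}.\tag{12}$$
The contribution of $h$ is within the error, so take $h=0$. The upper bound is the usual bound for the maximum of $m!$ Gaussians.

For the lower bound, two permutations that differ at $d$ vertices differ on at least $d(s+w(m-2)/2)$ pairs of $\mathcal E$. By Theorem 3, the expected maximum is at least that of a linear assignment problem with independent Gaussian entries of variance $s+w(m-2)/2$. Choosing greedily, row by row, gives (12).

*Step 2: The score of a selected match.* Put $v_{ij}:=X_{ij}+h(X_{ij})=X_{ij}+o(\tau)$. These variables are independent with a common density $e^{-V}$, and $\mathbb P(v_{ij}\ge y\tau)=m^{-y^2+o(1)}$ for $y>0$. If $\varphi$ is the inverse of $x\mapsto x+h(x)$, then $V=\varphi^2/(2s_0)-\log\varphi'$ up to a constant. The derivatives of $h$ vanish outside an interval $|x|=O(\tau)$, so their bounds give $V''=(1+o(1))/s$ uniformly.

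Let $\psi$ be the almost surely unique maximizer of $H_g$, and put $v_*:=v_{1\psi(1)}$. Now drop $h$ and multiply all the $X_{ij}$ by a fixed $\alpha>0$. The expected maximum of the new objective is at most $(\sqrt{\alpha^2-1+\beta^{-2}}+o(1))m\tau$. Evaluating it at $\psi$, and using (12) and symmetry, gives
$$\beta^{-1}+(\alpha-1)\,\mathbb Ev_*/\tau\le\sqrt{\alpha^2-1+\beta^{-2}}+o(1).$$
Letting $\alpha\to1$ from each side shows that $\mathbb Ev_*=(\beta+o(1))\tau$.

By symmetry,
$$Q(v):=\mathbb P(\psi(1)=1\mid v_{11}=v)=(m-1)!\;\mathbb P(\psi=\mathrm{id}\mid v_{11}=v).$$
The objective is linear in the $v_{ij}$ and the remaining Gaussian entries. Hence $\{\psi=\mathrm{id}\}$ is a convex set in these variables, whose joint density is log-concave. By Theorem 4, $Q$ is log-concave. It is also nondecreasing. The density of $v_*$ is $mQe^{-V}$, so Theorem 4 gives
$$\mathbb P(|v_*-\mathbb Ev_*|\ge x)\le2e^{-(1-o(1))x^2/(2s)}.\tag{13}$$

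Evaluating the unperturbed objective at $\psi$ yields
$$\mathbb EM_\sigma(g)-\mathbb EM_0(g)\le m\,\mathbb E\,h(X_{1\psi(1)}).\tag{14}$$
With (13), this proves the first assertion, and the second when $b<\beta$. For the remaining case, take $w=1$ and $\sigma=-1$. By (14), it suffices to prove that
$$\mathbb P(v_*\ge y\tau)\gtrsim m^{-(y-\beta)^2}\qquad(\beta<y<y_*,\ s\notin S_n).\tag{15}$$

*Step 3: Two bounds on $Q$.* Since $Q$ is nondecreasing,
$$\mathbb P(v_*\ge y\tau)\ge m\,Q(y\tau)\,\mathbb P(v_{11}\ge y\tau).\tag{16}$$
Together with (13), this gives
$$Q(y\tau)\lesssim m^{2\beta(y-y_*)}\qquad(y>\beta).\tag{17}$$

Put $v_0:=\mathbb Ev_*+3\sqrt s=(\beta+o(1))\tau$. By (13), $v_*$ lies in $[v_0-6\sqrt s,v_0]$ with probability at least $1/2$. This probability is at most $mQ(v_0)\,\mathbb P(v_{11}\ge v_0-6\sqrt s)$, so
$$Q(v_0)\gtrsim m^{\beta^2-1}=m^{2\beta(\beta-y_*)}.\tag{18}$$

*Step 4: The cost of forcing one match.* Hold $n$, $U_0$ and $h$ fixed. For $s_0\le s\le s_0+k_n$, let $\mathcal M(s)$ be the expected maximum when there are $s$ seeds and $n-s$ nonseeds. Put $\delta_s:=\mathcal M(s)-\mathcal M(s+1)$.

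Requiring $\pi(1)=1$ turns vertex $1$ into a seed outside $U_0$. The constrained maximum therefore has mean $\mathcal M(s+1)+\mathbb Ev_{11}$. The unconstrained maximum exceeds it by $(\Gamma-v_{11})_+$, where $\Gamma$ is independent of $v_{11}$ and has distribution function $Q$. Since $\mathbb E|v_{11}|=o(\tau)$,
$$\delta_s=\mathbb E\,\Gamma_++o(\tau).$$
By (17), it follows that $\delta_s\ge(y_*-o(1))\tau$.

On the other hand, the $\delta_s$ telescope. With $m=n-s$,
$$-\frac{d}{ds}\Big[m\sqrt{2(s+m/2)\log m}\Big]=(1+o(1))\,\frac{s+m/4}{\sqrt{s+m/2}}\sqrt{2\log m}=(y_*+o(1))\tau.$$
The error in (12) is $o(k_n\tau)$. So the average of $\delta_s$ over $s_0\le s<s_0+k_n$ is $(y_*+o(1))\tau$. In view of the lower bound, all but $o(k_n)$ of these $s$ satisfy
$$\delta_s\le(y_*+o(1))\tau.\tag{19}$$

These estimates hold along every sequence for which $s/n$ converges in $(0,1)$. They therefore hold uniformly for $s/n$ in a compact subinterval, with $\beta$ and $y_*$ computed from $s$ and $n$. There are countably many pairs $(a,b)$. A diagonal argument thus gives sets $S_n$ of size $o(n)$ outside which (19) holds for each pair. The Gaussian problem involves neither $p$ nor $\varrho$, so neither does $S_n$.

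For $s\notin S_n$, Markov's inequality and (19) show that $Q((y_*+\epsilon)\tau)$ is bounded away from $0$ for each $\epsilon>0$. Interpolate between this bound and (18) by log-concavity, and let $\epsilon\to0$. We obtain $Q(y\tau)\gtrsim m^{2\beta(y-y_*)}$ for $\beta<y<y_*$. Now (16) gives (15). ∎

**Proof of Proposition 6.** Put $\tilde H(\pi):=\sum_eA_e\xi_{\pi e}$. By McDiarmid's inequality and a union bound, w.o.p. every $\pi$ satisfies
$$H(\pi)-\tilde H(\pi)=\varrho\sum_eA_eA_{\pi e}=\varrho\,|\{e:\pi e=e\}|+O(\varrho m^{3/2}\log m).\tag{20}$$
A permutation $\psi$ fixes at most $nK(\psi)+m/2$ pairs of $\mathcal E$. Take $z=A\xi^T$. By (20), every maximizer $\psi$ of $H$ then has
$$D:=M_0(z)-\tilde H(\psi)\lesssim\tau K(\psi)+m.$$
Evaluating the two perturbed objectives at $\psi$ gives
$$M_0(z)-M_{-1}(z)-D\le\frac{\tau_0}{\log n}\sum_i\chi(X_{i\psi(i)}/\tau_0)\le M_1(z)-M_0(z)+D.\tag{21}$$
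Since $|U_1|<k_n$, Hoeffding's inequality shows that w.o.p., for all $i\ne j$,
$$x_{ij}-X_{ij}=\varrho\sum_{u\in U_0}A_{iu}A_{ju}+\sum_{u\in U_1}A_{iu}B_{ju}=o(\tau).$$

So the sum in (21) is at least $N_y(\psi)-K(\psi)$ if $b<y$, and at most $N_y(\psi)+K(\psi)$ if $a>y$. Choose $a,b$ close to $y$ on the appropriate side, apply Lemmas 8 and 9, and use $m/\tau\lesssim\sqrt m$. ∎

### A.5 Proof of Proposition 7

The posterior probability of $\pi$ is $\Lambda(\pi)/\mathcal Z$, where
$$\Lambda(\pi):=\prod_{e\in\mathcal E}(1+\varrho A_eB_{\pi e}),\qquad \mathcal Z:=\sum_\pi\Lambda(\pi).$$
The first lemma is a quantitative counterpart of the posterior-mass bound of Ahmad Yarandi and Ganassali (2026).

**Lemma 10.** *There is $\delta\in(0,1/4)$ such that two independent posterior samples agree on at least $m^{1-\delta}$ nonseeds with unconditional probability at most $e^{-m^{2/3}}$, for large $m$.*

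**Proof.** By Bayes' rule we may take one sample to be $\Phi$, and we relabel so that $\Phi$ is the identity. Since $\mathcal Z/m!$ is the likelihood ratio of the data against independent graphs,
$$\mathbb P\big(\mathcal Z\le m!\,e^{-m^{0.7}}\big)\le e^{-m^{0.7}}.$$

For $S\subseteq W$ of size $k\ge m^{1-\delta}$, let $\Lambda_S$ be the product of $1+\varrho A_eB_e$ over the $e\in\mathcal E$ inside $S\cup U$. There are at most $k(s+wm/2)$ factors. The logarithm of each is $O(\varrho)$ and has mean $\varrho^2/2+O(\varrho^3)$. With $3c:=1-\gamma^2/\beta^2$, Hoeffding's inequality gives
$$\mathbb P\big(\Lambda_S>m^{(1-2c)k}\big)\le m^{-c'k}$$
for some $c'>0$. There are at most $(em^\delta)^k$ sets of size $k$. Take $\delta<\min(c,c'/2,1/4)$. Then, outside probability $e^{-m^{3/4}}$, no $\Lambda_S$ exceeds its bound.

If $S$ is exactly the set of nonseeds fixed by $\pi$, then $\Lambda(\pi)/\Lambda_S$ is independent of $\Lambda_S$. Its mean is $\prod(1+\varrho^{2\ell})$, taken over the cycles of $\pi$ on the remaining pairs, where $\ell$ is the cycle length. At most $m/2$ of these cycles have length $1$, so the mean is at most $e^{m\varrho^2+n^2\varrho^4}=e^{O(\log^2m)}$.

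Consider the sum of $\Lambda(\pi)/m!$ over all $\pi$ with $K(\pi)\ge m^{1-\delta}$. On the event above, its expectation is at most
$$e^{O(\log^2m)}\sum_{k\ge m^{1-\delta}}\frac{m^{(1-2c)k}}{k!}\le e^{-m^{3/4}}.$$
Combining this with the bound on $\mathcal Z$ proves the lemma. ∎

**Lemma 11.** *Fix $r$. W.o.p., uniformly over distinct $i_1,\dots,i_r$ and distinct $j_1,\dots,j_r$,*
$$\mathbb P(\Phi(i_k)=j_k\text{ for all }k\mid\mathcal D)=(1+o(1))\,c(I,J)\prod_kL_{i_kj_k},$$
*where $c(I,J)$ depends only on $\mathcal D$ and the unordered sets $I=\{i_k\}$ and $J=\{j_k\}$.*

**Proof.** For $w=0$ this holds exactly, so let $w=1$. Weight each bijection $\pi:W\setminus I\to W\setminus J$ by the factors of $\Lambda$ with $e\cap I=\emptyset$. Let $\mathcal Z_{IJ}$ be the total weight, and let $\langle\cdot\rangle$ now denote the corresponding average. The probability in question is
$$(1+O(\varrho))\,\frac{\mathcal Z_{IJ}}{\mathcal Z}\;Y\prod_kL_{i_kj_k},\qquad Y:=\Big\langle\prod_k\prod_{v\in W\setminus I}(1+\varrho A_{i_kv}B_{j_k\pi(v)})\Big\rangle.$$
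We must show that $Y=1+o(1)$ w.o.p.

Extend each bijection by $i_k\mapsto j_k$. Every permutation is within $r$ transpositions of such an extension, and a transposition changes $\Lambda$ by a factor $e^{O(\varrho n)}$. So the law $\langle\cdot\rangle$ is bounded by $e^{O(\varrho n)}$ times the posterior. Since $\varrho n=o(m^{2/3})$, Lemma 10 applies. W.o.p., the number $\mathrm{ov}$ of agreements between two samples satisfies
$$\langle\mathbf 1\{\mathrm{ov}\ge m^{1-\delta}\}\rangle\le e^{-m^{2/3}/2}.\tag{22}$$

Let $\mathbb P'$ be the model in which $A_e$ and $B_{\Phi e}$ are made independent whenever $e$ meets $I$ or $\Phi e$ meets $J$. This does not change the law of the variables defining $\langle\cdot\rangle$. Condition on those variables, assuming (22). Then $Y$ is a multilinear polynomial in independent standardized variables, with constant term $1$. By Theorem 5,
$$\|Y-1\|_\ell^2\le\sum_{S_1,\dots,S_r\subseteq W\setminus I}(C\varrho)^{2\sum_k|S_k|}\,\big\langle\mathbf 1\{\pi S_k=\pi'S_k\text{ for all }k\}\big\rangle-1.$$
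The condition $\pi S=\pi'S$ says that $S$ is a union of cycles of $\pi^{-1}\pi'$. So the right side is at most
$$\big\langle e^{C'(\varrho^2\mathrm{ov}+m\varrho^4)}\big\rangle-1\le m^{-\delta/2}.$$
As $\ell$ is arbitrary, $|Y-1|\le m^{-\delta/8}$ w.o.p. under $\mathbb P'$.

Finally, $d\mathbb P/d\mathbb P'$ has second moment $(1+\varrho^2)^{O(n)}=m^{O(1)}$. The Cauchy–Schwarz inequality transfers the conclusion to $\mathbb P$. ∎

We will eliminate $c(I,J)$ by switching along alternating cycles. Let $\omega_{ij}:=L_{ij}\mathbf 1\{(i,j)\text{ is light}\}$, and let $\iota_k$ indicate that $(k,\Phi k)$ is light. Define
$$R_r(i,i'):=\sum\omega_{i,\Phi k_1}\,\iota_{k_1}\,\omega_{k_1,\Phi k_2}\cdots\iota_{k_r}\,\omega_{k_r,\Phi i'},$$
where the sum is over distinct $k_1,\dots,k_r\in W\setminus\{i,i'\}$.

**Lemma 12.** *For each sufficiently large fixed $r$, w.o.p. $R_r(i,i')=(1+o(1))m^r$ for all $i,i'$, equal or not. The same holds if one more prescribed vertex is excluded from the sum.*

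**Proof.** Take $\Phi$ to be the identity. The *seed rows* of $k$ are $(A_{ku})_{u\in U}$ and $(B_{ku})_{u\in U}$. W.o.p., all seed rows have squared norm $(1+o(1))s$. Condition on such rows for $k'$ and $z$. For $k\notin\{k',z\}$, we claim that
$$\mathbb E[\omega_{k'k}\,\iota_k\,\omega_{kz}]=1+o(1),\qquad \mathbb E[\omega_{k'k}\,\iota_k]=1+o(1).\tag{23}$$

First, $\mathbb E[L_{k'k}L_{kz}]=\prod_u(1+\varrho^3A_{k'u}B_{zu})=1+o(1)$. Tilt the law of the rows of $k$ by $L_{k'k}L_{kz}$. Different coordinates $u$ remain independent. Up to $O(\varrho^2)$, the means of $B_{ku}$, $A_{ku}$ and $A_{ku}B_{ku}$ become $\varrho A_{k'u}$, $\varrho B_{zu}$ and $\varrho$.

So each of $\log L_{k'k}$, $\log L_{kz}$ and $\log L_{kk}$ has mean $(\gamma^2+o(1))\log m$ and variance $O(\log m)$. By (3), all three matches are light with tilted probability $1-o(1)$. This proves the first claim. The second follows in the same way, with $L_{kz}$ omitted.

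Choose disjoint sets $V_1,\dots,V_r$ of allowed vertices, each of size $m':=\lfloor(m-3)/r\rfloor$. Put $Y_0:=1$ and $Y_0(z):=\omega_{iz}$. For $z\notin V_1\cup\dots\cup V_t$, put
$$Y_t:=\frac1{m'}\sum_{k\in V_t}Y_{t-1}(k)\,\iota_k,\qquad Y_t(z):=\frac1{m'}\sum_{k\in V_t}Y_{t-1}(k)\,\iota_k\,\omega_{kz}.$$
We show by induction that w.o.p. $Y_t=1+o(1)$ and $Y_t(z)\le b_t:=4+m^{1-(t+2)\eta/2}$ for all such $z$. This is immediate for $t=0$.

Condition on the rows of $i$, $z$ and $V_1,\dots,V_{t-1}$. Both sums then have independent nonnegative terms. Since $Y_{t-1}(k)$ is a combination of the $\omega_{k'k}$ with total weight $Y_{t-1}$, both have mean $1+o(1)$ by (23).

By induction, truncating $Y_{t-1}(k)$ at $b_{t-1}$ w.o.p. changes neither sum. It changes their means negligibly, because all terms are polynomially bounded. The truncated terms of $Y_t$ are $O(m^{-\eta})$, and those of $Y_t(z)$ are $O(b_{t-1}m^{-\eta})$. Bernstein's inequality gives, w.o.p.,
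$$Y_t=1+o(1),\qquad Y_t(z)\le3+b_{t-1}m^{-\eta/2}\le b_t.$$
Once $b_{t-1}\le5$, it also gives $Y_t(z)=1+o(1)$.

Up to a factor $1+o(1)$, the quantity $m^{-r}R_r(i,i')$ is the average of $Y_r(i')$ over all choices of $V_1,\dots,V_r$. By Markov's inequality, w.o.p. the estimate fails for at most a fraction $m^{-r-2}$ of the choices. Since $Y_r(i')\le m^{r+1}$ always, these contribute $o(1)$. ∎

**Proof of Proposition 7.** Fix $r$ such that Lemma 12 holds for $r$ and $r-1$. Put $i_0:=i$ and $j_0:=j_{r+1}:=j$. Consider
$$\Sigma:=\sum c(I,J)\,L_{ij}\prod_{k=1}^r\omega_{i_kj_k}\prod_{k=0}^r\omega_{i_kj_{k+1}}.$$
The sum is over $i_1,\dots,i_r,j_1,\dots,j_r$ such that $I=\{i_0,\dots,i_r\}$ and $J=\{j_0,\dots,j_r\}$ each have $r+1$ elements.

Applying Lemma 11 to the events $\{\Phi(i_k)=j_k\text{ for all }k\}$ gives
$$\Sigma=(1+o(1))\,\mathbb E\big[\mathbf 1\{\Phi(i)=j\}\,R_r(i,i)\mid\mathcal D\big].$$
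Applying it instead to the events $\{\Phi(i_k)=j_{k+1}\text{ for all }k\}$ gives
$$\Sigma=(1+o(1))\,L_{ij}\,\mathbb E\big[\mathbf 1\{\Phi(i)\ne j\}\,\iota_i\,\iota_{\Phi^{-1}j}\,R_{r-1}(\Phi^{-1}j,i)\mid\mathcal D\big].$$
The path sums are polynomially bounded. For any fixed $C$, w.o.p. the conditional probability that Lemma 12 fails is at most $m^{-C}$. Comparing the two expressions gives
$$P_{ij}=\frac{L_{ij}}m\Big(\mathbb P\big(\Phi(i)\ne j,\ \iota_i=\iota_{\Phi^{-1}j}=1\mid\mathcal D\big)+o(1)\Big)+O(m^{-10}).$$

This proves the general upper bound. If $(i,j)$ is clear, then $\iota_i=\iota_{\Phi^{-1}j}=1$ whatever $\Phi$ is, and $P_{ij}=o(1)$. This proves the asymptotic formula.

For the last assertion, repeat the comparison with $\Phi(i')=j'$ added to each event and with $i',j'$ excluded from the sums. Up to $O(m^{-9})$, the first expression becomes $(1+o(1))m^r$ times the joint probability. The second is at most $(1+o(1))L_{ij}m^{r-1}P_{i'j'}+O(m^{-9})$. ∎

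### A.6 Proof of Theorem 1

*Part i.* By parts i and ii of Theorem 2, it suffices to show that $\lambda(\beta,\gamma)<\lambda(1,\gamma)$. The continuous function $\beta\mapsto\lambda(\beta,\gamma)$ equals $2\beta\gamma$ on its first branch and $1-(y_*-\gamma)^2$ on its second. Since $y_*>\gamma$ and $y_*$ is strictly decreasing in $\beta$, both branches are strictly increasing on $(\gamma,1]$.

*Part ii.* With the convention of Section A.1, both assertions concern the case $\gamma>\beta$. Take $\Phi$ to be the identity and fix $\delta>0$. Suppose that $\pi$ moves exactly the vertices of a set $S$ of size $d\ge\delta m$. Let $\mathcal E_S$ be the pairs of $\mathcal E$ that meet $S$, and put
$$N:=|\mathcal E_S|\ge d\big(s+w(m-1)/2\big).$$
Only these pairs contribute to $H(\mathrm{id})-H(\pi)$.

By Hoeffding's inequality and a union bound over the sets $S$, with high probability all of them satisfy
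$$\sum_{e\in\mathcal E_S}A_eB_e=\varrho N+O(m^{3/2})=(1+o(1))\varrho N,\qquad \sum_{e\in\mathcal E_S}A_e^2=(1+o(1))N.$$
At most $m^d$ permutations move $d$ vertices. By Bernstein's inequality conditional on $A$, with high probability all such $\pi$ satisfy
$$\sum_{e\in\mathcal E_S}A_e\xi_{\pi e}\le(1+o(1))\sqrt{2Nd\log m}.$$
Since $\pi$ fixes at most $m/2$ pairs of $\mathcal E_S$, the argument for (20) also gives $\varrho\sum_{e\in\mathcal E_S}A_eA_{\pi e}=o(\varrho N)$ uniformly.

Finally, $\varrho^2N/(2d\log m)\ge\gamma^2/\beta^2-o(1)$, and $\gamma^2/\beta^2>1$. So with high probability $H(\pi)<H(\mathrm{id})$ for every $\pi$ that moves at least $\delta m$ vertices. As $\delta$ is arbitrary, part ii follows. ∎
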